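# The Exact Constant of Transformer Approximation on Low-dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transformers can approximate Hölder functions on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ with error bounds that do not involve $D$. We ask whether the optimal error is itself independent of how $\mathcal M$ lies in its ambient space. We study the single-head ReLU-transformers of Shi and Labate, which have $l$ tokens of dimension five and an embedding matrix with $m\approx\alpha l$ rows. For every compact manifold and every $0<\beta<1$, we prove that the optimal uniform error on the $\beta$-Hölder ball, under continuous parameter selection, is asymptotic to $\gamma\,(\Lambda/l)^{\beta/d}$, where
$$\Lambda=\sup_{A}\frac{\operatorname{Vol}(\mathcal M\cap A)}{5+\alpha\dim A}.$$
Here $A$ ranges over affine subspaces, and $\gamma$ is the nonlinear width constant of the cube, equal to $1/2$ for curves. An absolute number of blocks suffices. The leading constant is therefore intrinsic when $\alpha=0$. When $\alpha>0$, it *decreases* like $D^{-\beta/d}$ on connected analytic manifolds of given volume that span $\mathbb R^D$. We also show that the same invariant governs the error at fixed depth when no continuity is required.

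**Keywords:** approximation theory; transformer networks; manifold hypothesis; nonlinear widths; sharp constants; Rado–Horn theorem.

## 1. Introduction

Approximation theory under the manifold hypothesis usually treats the ambient dimension $D$ as a cost. One first removes it from the exponent of the error bound, and then from the constant. Shi and Labate [1] took the second step for transformers. In their model, a matrix $U\in\mathbb R^{m\times D}$ produces $m$ linear measurements of the input. These are copied periodically into $l$ tokens of dimension five, and no later layer involves $D$.

The matrix $U$ is trainable, however, and it grows with $D$. This suggests a question that upper bounds cannot settle.

*Is the optimal approximation error on a given manifold independent of the ambient space? If not, which feature of the embedding determines it?*

We answer by computing the error asymptotically. Let $\mu$ be the volume measure of $\mathcal M$, and suppose that $m/l\to\alpha$. For $0<\beta<1$, Theorem 1 shows that the best uniform error on the $\beta$-Hölder ball, with parameters depending continuously on the target, is
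$$(\gamma+o(1))\left(\frac{\Lambda_\alpha(\mathcal M)}{l}\right)^{\beta/d},\qquad \Lambda_\alpha(\mathcal M):=\sup_{A}\frac{\mu(\mathcal M\cap A)}{5+\alpha\dim A}.\tag{1}$$
The supremum is over all affine subspaces of $\mathbb R^D$, and $\gamma$ depends only on $d$ and $\beta$. Reach, curvature and diameter do not appear.

### 1.1. Why the exact constant matters

All $d$-dimensional manifolds share the exponent $\beta/d$, so only the constant can distinguish two embeddings. Formula (1) has a simple reading. On an affine subspace $A$, the network has about $5l+m\dim A$ effective parameters, and these must serve the volume $\mu(\mathcal M\cap A)$. The theorem says that the most crowded subspace is the only obstruction, and that asymptotically no parameter is wasted there.

This is not a formal consequence of counting parameters. A token has only five coordinates, and it needs them for addressing and computation. To attain (1), nearly every token must also store data in all five.

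### 1.2. Literature review

Intrinsic rates for ReLU networks on manifolds go back to [2], and constants free of $D$ were obtained in [3]. For ReLU-transformers, Havrilla and Liao [4] reach accuracy $\varepsilon$ with $O(\varepsilon^{-d/\beta})$ tokens and heads, using an embedding with $m=l$. Noisy manifolds are treated in [5], and Z. Shi and Liao [6] obtain the same exponent with two softmax blocks. The bounds in [4–6] have constants that are allowed to grow with $D$. The bound in [1] is free of $D$, but has the rate $l^{-\beta/d_e}$ for an effective dimension $d_e>19000\,d$.

Lower bounds under continuous selection originate with DeVore, Howard and Micchelli [7]. De Feo [8] proves that transformers attain the resulting optimal exponent on Euclidean domains. Lower bounds in terms of the intrinsic geometry of a manifold appear in [9]. None of these results identifies a leading constant or a gain from the ambient dimension.

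The closest precedent for such a gain concerns finite sets. Baum [10] showed that about $N/D$ threshold neurons memorize $N$ points in general position; see [11] for ReLU networks. To handle uniform approximation on an arbitrary manifold, we prove a version for measures of the Rado–Horn and matroid partition theorems [12].

Our construction also draws on known ideas. Transformers emulate feed-forward networks with constant-factor overhead [13], fixed transformers can read a network from their embedding [14], and tokens can serve as addressable memory [15]. We need the overhead to be $1+o(1)$. We achieve this by sharing a small decoder among many patches, in the spirit of Lupanov's local coding [16] and Yarotsky's two-scale construction [17].

### 1.3. Relationship between continuous and unrestricted selection

In [1], the target enters the network through point values of a Hölder extension, so the parameters can be chosen to depend continuously on it. Our exact result concerns this setting.

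Without continuity, one parameter can encode several function values, which bit extraction then recovers [17,18]. For ReLU networks of fixed depth this gains a logarithm [19]. Theorem 2 shows that the same happens here, and that $\Lambda_\alpha(\mathcal M)$ still determines the dependence on the manifold.

### 1.4. Our contributions

- *An exact asymptotic law.* We determine the leading constant for every compact manifold (Theorem 1). To our knowledge, earlier optimality results for transformers concern only the order of the error.
- *A gain from the ambient dimension.* Isometric, arbitrarily close embeddings can require numbers of tokens that differ by a factor of order $D$ (Section 4).
- *The same invariant for unrestricted parameters.* At fixed depth, we obtain upper and lower bounds whose ratio is bounded independently of $d$, $D$ and $\mathcal M$ (Theorem 2).

Section 2 fixes the model. Section 3 states and proves the theorems, and Section 4 evaluates them for the circle used in the experiment of [1].

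## 2. Notation and Definitions

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge1$, and $0<\beta\le1$. We write $I=[0,1]^d$, $\varrho(t)=\max\{t,0\}$ and $\Lambda=\Lambda_\alpha(\mathcal M)$. The Euclidean norm is $\|\cdot\|$, the supremum norm on a set $Y$ is $\|\cdot\|_Y$, and $|X|$ is the Lebesgue measure of $X$. Logarithms have base 2. A *Jordan set* is a Borel subset of $\mathcal M$ whose boundary has $\mu$-measure zero.

**Definition 1** (Hölder class). *Let $\operatorname{Hol}(X)$ be the set of functions on $X$ with $|f(x)-f(y)|\le\|x-y\|^\beta$, equipped with the uniform distance. Set*
$$\mathcal H=\{f\in\operatorname{Hol}(\mathcal M):\|f\|_{\mathcal M}\le1\}.$$

McShane's formula $\inf_{y\in X}(f(y)+\|x-y\|^\beta)$ extends $f\in\operatorname{Hol}(X)$ to any larger set. The extension has the same Hölder bound and depends continuously on $f$.

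**Definition 2** (Transformer class [1]). *Let $m$ divide $l$. A network in $\mathcal T(l,m,L)$ starts from the tokens*
$$h_i=\langle u_{[i]},x\rangle e_1+P_i\in\mathbb R^5,\qquad i=1,\dots,l,$$
*where $u_1,\dots,u_m$ are the rows of $U$, $[i]\equiv i\pmod m$, and the $P_i$ are trainable. Each of its $L$ blocks applies, in turn, the simultaneous updates*
$$h_i\leftarrow h_i+\sum_{j=1}^l\varrho(\langle Kh_j,Qh_i\rangle)Vh_j,\qquad h_i\leftarrow h_i+A_3\varrho(A_2\varrho(A_1h_i+b_1)+b_2)+b_3.$$
*The matrices are $5\times5$, and the biases are shared by all tokens. The output is the sum of the first coordinates of the tokens.*

Each block has 165 parameters, so the parameter vector $\vartheta$ has $mD+5l+165L$ entries.

**Definition 3** (Optimal errors). *Set*
$$\mathcal E=\sup_{f\in\mathcal H}\inf_{\vartheta}\|f-T_\vartheta\|_{\mathcal M},\qquad \mathcal E^{c}=\inf_{\vartheta(\cdot)}\sup_{f\in\mathcal H}\|f-T_{\vartheta(f)}\|_{\mathcal M},$$
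*where the last infimum is over continuous maps from $\mathcal H$ to the parameter space.*

**Definition 4** (Widths). *For a class $\mathcal K$ of functions, let*
$$\delta_n(\mathcal K;Y)=\inf_{\Phi}\ \tfrac12\sup\{\|f-g\|_Y:\ f,g\in\mathcal K,\ \Phi(f)=\Phi(g)\},$$
*where $\Phi:\mathcal K\to\mathbb R^n$ ranges over continuous encoders. Put $\delta_n=\delta_n(\operatorname{Hol}(I);I)$ and*
$$\gamma=\gamma(d,\beta)=\inf_{n\ge1}n^{\beta/d}\delta_n.$$

This is the width of [7] with no restriction on the decoder.

We also use ordinary *ReLU networks*, with skip connections and affine outputs. The *size* of such a network is its number of nodes and edges. Networks with one hidden layer are dense in the continuous functions on any compact subset of a Euclidean space [20].

By Whitney's projection argument, there is a linear map $\Pi:\mathbb R^D\to\mathbb R^{2d+1}$ that embeds $\mathcal M$. We fix one. At any $x\in\mathcal M$, we can compose $\Pi$ with a linear map into $\mathbb R^d$ to obtain an isometry on the tangent space. Hence $x$ has a chart that is linear in $\Pi x$ and whose bi-Lipschitz constant is as close to 1 as we wish.

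## 3. Results

We consider sequences of architectures satisfying
$$l\to\infty,\qquad m\ge2d+2,\qquad m/l\to\alpha,\qquad L\ge L_0,\qquad L/l\to0,\tag{2}$$
where $L_0$ is an absolute constant supplied by the proof. The manifold is fixed in all limits.

**Theorem 1.** *Assume (2). If $0<\beta<1$, then*
$$\lim\ l^{\beta/d}\,\mathcal E^c=\gamma\,\Lambda_\alpha(\mathcal M)^{\beta/d}.\tag{3}$$
*If $\beta=1$, all limit points lie between one half of the right-hand side and the right-hand side. Moreover, $\frac12\le\gamma\le\frac12d^{\beta/2}$, so $\gamma=\frac12$ for curves.*

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if (2) holds with $L$ fixed and $0<\beta\le1$, then*
$$c\,d^{\beta/2}\Big(\frac{\Lambda}{L}\Big)^{\beta/d}\le\liminf\,(l\log l)^{\beta/d}\mathcal E\le\limsup\,(l\log l)^{\beta/d}\mathcal E\le C\,d^{\beta/2}\Lambda^{\beta/d}.$$

**Remark 1** (Compressing embeddings). If $m=o(l)$, then $\Lambda=\mu(\mathcal M)/5$, so volume is the only geometric quantity that matters. This includes the choice $m=d_e$ in [1]. The exponent $\beta/d_e$ obtained there improves to $\beta/d$, and the number of blocks drops from order $l$ to $L_0$. Our statement is asymptotic, however, whereas the bound in [1] holds at every resolution.

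**Remark 2** (Analytic manifolds). Suppose that $\mathcal M$ is connected and real analytic, with affine hull of dimension $r$. A hyperplane that does not contain $\mathcal M$ meets it in a null set. Therefore
$$\Lambda=\frac{\mu(\mathcal M)}{5+\alpha r}.$$

**Remark 3** (Optimality among all methods). If $\alpha=0$, or if $r=D$ in Remark 2, then (3) reads $\mathcal E^c\sim\gamma(\mu(\mathcal M)/W)^{\beta/d}$, where $W$ is the total number of parameters. By Lemma 2 below, no method with $W$ continuously selected parameters has a smaller leading constant.

### 3.1. Proof of Theorem 1

The proof uses four lemmas. The first two give the lower bound.

**Lemma 1.** *We have $n^{\beta/d}\delta_n\to\gamma$ and $\frac12\le\gamma\le\frac12d^{\beta/2}$.*

**Proof.** Encoding the rescaled restrictions to $k^d$ subcubes gives $\delta_{k^dn}\le k^{-\beta}\delta_n$. Since $\delta_n$ is nonincreasing, the limit exists and equals the infimum. The encoder $F\mapsto(\max F+\min F)/2$ gives $\delta_1\le d^{\beta/2}/2$.

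Any data in $[-k^{-\beta}/2,k^{-\beta}/2]$ on the $(k+1)^d$ grid points of mesh $1/k$ extend to a member of $\operatorname{Hol}(I)$, continuously in the data. By the Borsuk–Ulam theorem, any encoder into $\mathbb R^{k^d}$ identifies two antipodal points on the boundary of this cube of data. Thus $\delta_{k^d}\ge k^{-\beta}/2$. □

An affine section of a smooth manifold can have positive volume and empty interior. We therefore need the sharp lower bound on arbitrary compact subsets.

**Lemma 2.** *Let $Y\subset\mathcal M$ be compact, with $\mu(Y)>0$. If $\beta<1$, then*
$$\liminf_{W\to\infty}W^{\beta/d}\delta_W(\mathcal H;Y)\ge\gamma\,\mu(Y)^{\beta/d}.$$
*If $\beta=1$, the same holds with $\gamma/2$.*

**Proof.** Fix $0<\lambda<\mu(Y)^{1/d}$ and $\eta,\theta\in(0,1)$. We convert an encoder for $\mathcal H$ into one for $\operatorname{Hol}(I)$.

*Moving the cube into $Y$.* Choose $b>1$ with $b^{2d}\lambda^d<\mu(Y)$. Partition $Y$ into finitely many Borel sets $Y_s$, each lying in a chart $\varphi_s$ with bi-Lipschitz constant $b$. Then $\sum_s|\varphi_s(Y_s)|>(b\lambda)^d$. By the Lebesgue density theorem, for large $k$ there are $k^d$ distinct pairs $(s,C)$ such that $C$ is a grid cube of side $b\lambda/k$ and $\varphi_s(Y_s)$ fills more than a fraction $1-\eta$ of $C$.

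Map the $k^d$ subcubes of $I$ of side $1/k$ onto these cubes by dilations and translations. In the interior of the $i$th subcube, choose a compact set $X_i$ of relative measure at least $1-\eta$ whose image lies in $\varphi_s(Y_s)$. Put $X=\bigcup X_i$. Composing with the inverse charts gives a map $\iota:X\to Y$, and
$$|I\setminus X|\le\eta,\qquad\|\iota y-\iota y'\|\ge\lambda\|y-y'\|\quad(y,y'\in X_i).$$
The compact sets $\iota(X_i)$ are disjoint, so their mutual distances are at least some $\sigma\in(0,1]$.

*Reducing the amplitude.* Extend $F\in\operatorname{Hol}(I)$ to $\mathbb R^d$. Let $F_r$ be its convolution with a standard nonnegative mollifier of radius $r$. Then $F_r\in\operatorname{Hol}(\mathbb R^d)$ and $|F-F_r|\le r^\beta$. The derivatives of $F_r$ of order $j=1,2$ are bounded by $C_dr^{\beta-j}$. Consequently, the Hölder quotient of $F-F_r$ at distance $u$ is at most
$$\min\{2,\ 1+C_d(u/r)^{1-\beta},\ 2(r/u)^\beta\}.$$

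If $\beta<1$, this exceeds $1+\eta$ only when $u/r$ lies in a compact interval $J\subset(0,\infty)$ independent of $F$ and $r$. Choose $\lceil1/\eta\rceil$ radii $r$ such that the intervals $rJ$ are disjoint and $2(\lambda r)^\beta\le\sigma^\beta$. Let $R_F$ be the average of the corresponding functions $F-F_r$. At any given distance at most one radius is exceptional, so $R_F$ has Hölder constant at most $h:=1+2\eta$. If $\beta=1$, use one such radius and put $h=2$.

In both cases $\lambda^\beta|R_F|\le\sigma^\beta/2$. Hence $\iota y\mapsto\lambda^\beta R_F(y)/h$ belongs to $\operatorname{Hol}(\iota X)$. Extending it and truncating to $[-1,1]$ gives $f_F\in\mathcal H$, which depends continuously on $F$.

*The encoder.* Let $\Phi:\mathcal H\to\mathbb R^W$ be continuous, with fibers of diameter at most $2e$ on $Y$. Put $u=\theta W^{-1/d}$, and choose a maximal $u$-separated subset $Z$ of $\{y\in I:\operatorname{dist}(y,X)\ge u\}$. The open balls of radius $u/2$ around its points are disjoint and miss $X$. Each has at least a fraction $2^{-d}$ of its volume in $I$. Thus $\#Z\le C_d\eta\theta^{-d}W$.

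Encode $F$ by $\Phi(f_F)$, the values of $F$ on $Z$, and the values of $F-R_F$ on a grid of mesh comparable to $W^{-2/(3d)}$. This takes at most $(1+C_d\eta\theta^{-d}+o(1))W$ numbers.

Suppose that $F$ and $G$ have the same code. Then $|R_F-R_G|\le2h\lambda^{-\beta}e$ on $X$. The functions $F-R_F$ and $G-R_G$ agree on the grid and have uniformly bounded second derivatives. By multilinear interpolation, they differ by $O(W^{-4/(3d)})$. Every point of $I$ is within $u$ of $X\cup Z$, so
$$\tfrac12\|F-G\|_I\le h\lambda^{-\beta}e+(\theta^\beta+o(1))W^{-\beta/d}.$$
The definition of $\gamma$ now gives
$$\gamma(1+C_d\eta\theta^{-d})^{-\beta/d}\le h\lambda^{-\beta}\liminf W^{\beta/d}\delta_W(\mathcal H;Y)+\theta^\beta.$$
Let $\eta\to0$, then $\theta\to0$, and finally $\lambda\to\mu(Y)^{1/d}$. □

One affine function can store arbitrary values at affinely independent points. The next lemma groups the points of a fine mesh into such sets, with conditioning that does not deteriorate as the mesh is refined.

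**Lemma 3.** *For $\tau>0$, let $(x_a)$ be a finite family in $\mathcal M$ depending on $\tau$. Suppose that*
$$\limsup_{\tau\to0}\ \tau\,\#\{a:x_a\in J\}\le\mu(J)\quad\text{for every Jordan set }J.\tag{4}$$
*Given $\eta>0$, there is $\Gamma<\infty$ such that, for all small $\tau$:*

1. *the family splits into at most $\alpha\Lambda/\tau$ groups and at most $(5-\alpha+\eta)\Lambda/\tau$ remaining points;*
2. *on each group, any data in $[-1,1]$ have a $\Gamma$-Lipschitz affine interpolant, which depends linearly on the data.*

**Proof.** Call a tuple $(J_1,\dots,J_r)$ of nonempty open Jordan sets a *frame* if every choice of one point from each closure is affinely independent. Let $\mathcal C$ be the convex set of finite sums
$$g=\sum_k\theta_k\sum_i\frac{\mathbf 1_{J_{k,i}}}{\mu(J_{k,i})},\qquad\theta_k\ge0,\quad\sum_k\theta_k\le\alpha\Lambda,$$
where each $(J_{k,i})_i$ is a frame. We claim that
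$$\inf_{g\in\mathcal C}\int\varrho(1-g)\,d\mu\le(5-\alpha)\Lambda.\tag{5}$$
The left side is the $L^1$ distance from $1$ to the convex set $\mathcal C-L^1_+$. By the Hahn–Banach theorem, it equals
$$\sup_{0\le w\le1}\Big(\int w\,d\mu-\sup_{g\in\mathcal C}\int wg\,d\mu\Big).$$

Fix $w$. Let $r(s)$ be the largest number of affinely independent Lebesgue points of $w$ at which $w>s$. The definition of $\Lambda$ gives $\mu\{w>s\}\le(5-\alpha)\Lambda+\alpha\Lambda r(s)$. Writing $s_i=|\{s\in[0,1]:r(s)\ge i\}|$ and integrating, we obtain
$$\int w\,d\mu\le(5-\alpha)\Lambda+\alpha\Lambda\sum_is_i.$$

For small $\epsilon>0$ and each $i$ with $s_i>0$, choose successively affinely independent Lebesgue points $y_i$ with $w(y_i)>s_i-\epsilon$. This is possible because $r(s_i-\epsilon)\ge i$. Small balls around these points form a frame. Shrinking the balls and letting $\epsilon\to0$ shows that $\sup_g\int wg\,d\mu\ge\alpha\Lambda\sum_is_i$. This proves (5).

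Now fix $g\in\mathcal C$ with $\int\varrho(1-g)\,d\mu<(5-\alpha+\eta)\Lambda$. The sets $J_{k,i}$ generate a finite partition into Jordan sets $J$, and $g$ is constant on each. For every $J\subset J_{k,i}$, assign
$$\Big\lfloor\frac{\theta_k\,\mu(J)}{\tau\,\mu(J_{k,i})}\Big\rfloor$$
unused points of $J$ to $(k,i)$, or all unused points if fewer remain. By (4), at most $\tau^{-1}(\int\varrho(1-g)\,d\mu+o(1))$ points stay unassigned.

Each $(k,i)$ receives at most $\lfloor\theta_k/\tau\rfloor$ points. The points assigned to frame $k$ can therefore be arranged into that many groups, each containing at most one point from each $J_{k,i}$. Finally, the affine interpolation matrix of a frame has full row rank on the product of the closures of its sets. By compactness its pseudoinverse is bounded there, which gives $\Gamma$. □

We next show that a small fraction of the tokens can run a ReLU network and read data stored in all the others. A *table of shape* $(m',l')$, with $m'\le l'$, consists of

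- affine functions $\xi_{0,j}$ on $\mathbb R^D$, for $1\le j\le m'$;
- constants $\xi_{1,j}$, for $m'<j\le l'$;
- constants $\xi_{\nu,j}$, for $2\le\nu\le5$ and $1\le j\le l'$.

**Lemma 4.** *There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $N_1,N_2$ be ReLU networks of depth at most $k$ and total size at most $s$. Suppose that $N_1$ computes from $\Pi x$ a vector $y(x)$ and numbers $j_1(x),\dots,j_N(x)$, and that $N_2$ has one output. Fix $\nu_1,\dots,\nu_N\in\{0,\dots,5\}$ and a table of shape $(m',l')$. Put $s'=C_0ks$ and assume*
$$l'+s'+2d+1\le l,\qquad m'+\lceil s'm/l\rceil+2d+1\le m.\tag{6}$$
*Then, for every $\delta>0$, some $T\in\mathcal T(l,m,C_0k)$ satisfies*
$$T(x)=N_2(y(x),r_1(x),\dots,r_N(x)),\qquad x\in\mathcal M,$$
*where $|r_i(x)-\xi_{\nu_i,j_i(x)}(x)|\le\delta$ whenever $(\nu_i,j_i(x))$ indexes a table entry.*

*If the table varies in a compact set, and some edge weights of $N_1$ vary in $[1,3]$, the parameters of $T$ can be chosen to depend continuously on them.*

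**Proof.** Write a token as $(v,w,p,q,z)$. The coordinates $w,p,q$ will never change. Tokens with $w>0$ are *processors*, and tokens with $w<0$ are *memory*. A token *listens* at the address $p/w$ and *sends* at the address $q/w$.

*Attention operation.* Let
$$\kappa(t)=\varrho(t+2)-\varrho(t+1)-2\varrho(t-1)+3\varrho(t-2)-\varrho(t-3)=:\sum_bc_b\varrho(t-b).$$
Then $\kappa=1$ on $[-1,1]$, $\kappa(2)=-1$, and $\kappa=0$ outside $(-2,3)$. Since $\sum_bc_b(t-b)=0$, we have $\sum_bc_b\varrho(\lambda(t-b))=|\lambda|\kappa(t)$ for every real $\lambda$.

Let $a$ denote either the coordinate $p$ or the coordinate $v$. Fix $\sigma\in\mathbb R$ and $\nu\in\{1,\dots,4\}$. For each of the five values of $b$, use a block with zero feed-forward part, bilinear score
$$a_iw_j-w_iq_j-(\sigma+b)w_iw_j,$$
and value matrix $c_be_5e_\nu^\top$. These blocks change only $z$, which they do not read. Their combined effect is
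$$z_i\leftarrow z_i+|w_i|\sum_j\kappa\Big(\frac{a_i}{w_i}-\frac{q_j}{w_j}-\sigma\Big)\,|w_j|\,(h_j)_\nu.\tag{7}$$

*Feed-forward operation.* One block can replace $(v,z)$ by any two linear combinations of $\varrho(\pm v),\varrho(\pm z)$ on the processors, leaving memory unchanged. Set $V=0$, and let the first hidden layer compute these four quantities and $\varrho(-w)$. The second hidden layer subtracts $C\varrho(-w)$ from each of the four and applies $\varrho$. For large $C$, the results vanish on memory and are unchanged on processors. The last layer adds the required increments. Using $\varrho(w)$ instead exchanges the roles of processors and memory.

*The network to be simulated.* Write $N_1$, followed by $N_2$, as a layered network without biases. To do so, carry the constant 1 through the layers and represent signed quantities by their positive and negative parts.

Between the two networks insert a *lookup layer*. For each $i$, it has a lookup unit with preactivation $\bar\nu_i\Delta+10j_i(x)$, where $\bar\nu_i=\max\{\nu_i,1\}$. Its other units carry $1$, $y$ and the $j_i$. The layer after it recovers the $r_i$ by affine maps specified below.

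Prepend input units with values $\varepsilon^4((\Pi x)_i+C)$, where $C$ makes these positive on $\mathcal M$. Each has a single outgoing edge, of weight $\varepsilon^{-4}$, and the shift $C$ is subtracted afterwards. Give the output one outgoing edge, of weight 1, to a dummy unit. The resulting network has $O(k)$ layers and at most $s'$ edges.

Assign its units distinct addresses $10(l+1),10(l+2),\dots$. Choose $\Delta$ so that $\Delta/2$ exceeds all these addresses and all values on $\mathcal M$ of the carrying units in the lookup layer. The small number $\varepsilon>0$ is chosen after $\Delta$.

*Processors.* Use one token for each edge. For an edge of weight $\omega\ne0$, set $w=\sqrt{|\omega|}$. The token listens at the address of the source. It sends at the address of the target if $\omega>0$, and at that address minus 2 if $\omega<0$.

We maintain the following invariant. At stage $t$, each edge leaving layer $t$ has $v$ equal to $w$ times the value of its source. All other processors have $v=0$, and all processors have $z=0$.

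To establish it initially, use $2d+1$ rows of $U$ for $\varepsilon^2\Pi$, and place each input edge on a token with the matching row. Set $\lceil s'm/l\rceil$ further rows to zero, and place the other processors on their tokens.

*Memory.* All remaining tokens are memory. By (6), there are at least $l'$ of them, and we can number them so that the first $m'$ use distinct rows of $U$ that have not yet been assigned. Set memory token $j$ to
$$(1-\varepsilon\xi_{2,j})^{-1/2}\big(\varepsilon\xi_{1,j},\ -1+\varepsilon\xi_{2,j},\ \varepsilon\xi_{3,j},\ -10j+\varepsilon\xi_{4,j},\ \varepsilon\xi_{5,j}\big),\tag{8}$$
with missing entries read as zero. For $j\le m'$, replace $\varepsilon\xi_{1,j}$ by $\varepsilon^2\xi_{0,j}(x)$; this determines the corresponding row of $U$. Set all unused rows to zero.

Every row of $U$ is $O(\varepsilon^2)$. The sharing of rows therefore adds only $O(\varepsilon^2)$ to the first coordinate of each memory token with $j>m'$. Apart from this error, $|w_j|h_j$ is exactly the vector in parentheses in (8). For small $\varepsilon$, token $j$ sends within distance 1 of $10j$, and its ratios $v/w$, $p/w$, $z/w$ lie in $[-1,1]$.

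*Advancing one layer.* Apply (7) with $a=p$, $\sigma=0$ and $\nu=1$. By the choice of addresses, memory tokens neither contribute nor receive anything. An edge leaving the next layer receives $w$ times the preactivation of its source, because each incoming edge contributes $\pm|\omega|$ times the value it carries. All other processors receive zero.

The update $(v,z)\leftarrow(\varrho(z),0)$ on processors restores the invariant. At the output layer, use $(v,z)\leftarrow(z,0)$ instead.

*Reading the table.* On reaching the lookup layer, apply (7) with $a=v$ and $\sigma=\nu\Delta$, for $\nu=1,\dots,4$. Then apply $(v,z)\leftarrow(z,0)$ on memory, and read the first coordinate once more, now with $\sigma=5\Delta$. Finally apply $(v,z)\leftarrow(v+z,0)$ on processors.

By the choice of $\Delta$, only edges leaving lookup units receive anything. All edges leaving the same unit receive the same multiple of their $w$, so the invariant holds with a new value for that unit. If $(\nu_i,j)$ is a valid index, where $j=j_i(x)$, only memory token $j$ contributes, and only in reading number $\bar\nu_i$. The new value is then
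$$\bar\nu_i\Delta+10j+|w_j|(h_j)_{\bar\nu_i},$$
where $h_j$ is the initial memory token.

Subtract $\bar\nu_i\Delta+10j$ and the corresponding coordinate of $(0,-1,0,-10j,0)$. Then divide by $\varepsilon^2$ if $\nu_i=0$, and by $\varepsilon$ otherwise. This is an affine function of the lookup layer, and it defines $r_i$ with error $O(\varepsilon)$.

At the end, set $v=0$ on memory. Only the output edge then contributes to the sum of first coordinates. We have used $O(k)$ blocks.

For a compact family of tables and weights, choose $\Delta$, then $\varepsilon$, and then the feed-forward constants uniformly. The blocks are then fixed, and the formulas for $U$ and the $P_i$ are continuous. □

We now assemble the upper bound in a form that serves both theorems. Let $\mathcal K_0=\{F\in\operatorname{Hol}(I):F(0)=0\}$. A *code of length $n$, tolerance $\theta$ and error $e$* consists of a map $\Phi:\mathcal K_0\to[-1,1]^n$ and a ReLU network $\Psi$ such that
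$$|\Psi(z,y)-F(y)|\le e\quad\text{whenever }F\in\mathcal K_0,\ y\in I,\ \|z-\Phi(F)\|_\infty\le\theta.$$

**Proposition 1.** *Assume (2), and let $0<\eta<1/2$. There is $n_0=n_0(d,D,\eta)$ such that the following holds for each fixed $n\ge n_0$. Suppose that for each large $l$ we have a code of length $n$, tolerance $\theta_l$ and error $e_l$. Suppose also that $l^{1/d}\theta_l\to\infty$, and that $\Psi$ has depth at most 10 and size $o(l)$. Then*
$$\mathcal E\le(1+\eta)^{4\beta}e_l\,(n\Lambda/l)^{\beta/d}+O(l^{-4/3}).$$
*If the maps $\Phi$ are continuous, the same bound holds for $\mathcal E^c$.*

**Proof.** We cover $\mathcal M$ by patches, store the code of each patch in a table, and decode only the patches that contain the input. Set
$$\tau=(1+\eta)n\Lambda/l,\qquad t=(1+\eta)\tau^{1/d},\qquad t_1=(1+\eta)^2t.$$

**Step 1: Cover the manifold.** Choose finitely many charts $\varphi_s:O_s\to\mathbb R^d$ that are linear in $\Pi x$ and have bi-Lipschitz constant $1+\eta$. Choose them together with a partition of $\mathcal M$ into Jordan sets $Z_s$ satisfying $\overline{Z_s}\subset O_s$. By universal approximation, there are networks $g_s\ge0$ in $\Pi x$, with two hidden layers, that vanish near $\overline{Z_s}$ and are at least 1 on $\mathcal M\setminus O_s$. These choices do not depend on $l$.

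Let $a$ index the pairs $(s,C_a)$, where $C_a$ is a closed grid cube of side $t$ meeting $\varphi_s(Z_s)$. Choose $x_a\in Z_s$ with $\varphi_s(x_a)\in C_a$. For a Jordan set $J$, the total volume of the cubes meeting $\varphi_s(Z_s\cap J)$ has limit superior at most $(1+\eta)^d\mu(Z_s\cap J)$. Hence (4) holds.

Let $C_a^+$ be the concentric cube of side $(1+\eta)t$, and let $b_a$ be its lower corner. For large $l$, the map
$$\psi_a(y)=\varphi_s^{-1}(b_a+(1+\eta)ty),\qquad y\in I,$$
is well defined and $t_1$-Lipschitz, and $g_s=0$ on the patch $\psi_a(I)$. Regarding $\varphi_s$ as a linear map on all of $\mathbb R^D$, put
$$\chi_a(x)=\varrho\Big(1-g_s(x)-\frac2{\eta t}\operatorname{dist}_{\ell^1}(\varphi_s(x),C_a)\Big).$$
Define $\chi_a^+$ in the same way using $C_a^+$. The distance to a cube is a sum of $2d$ ReLUs.

At each point of $\mathcal M$, some $\chi_a$ equals 1. On $\mathcal M$, the function $\chi_a$ vanishes off $\psi_a(I)$, and $\chi_a^+=1$ on $\psi_a(I)$.

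**Step 2: Fill the table.** For $f\in\mathcal H$, set
$$F_a=t_1^{-\beta}\big(f\circ\psi_a-f(\psi_a(0))\big)\in\mathcal K_0.$$
Apply Lemma 3 to the points $x_a$. For each group, store $n$ consecutive affine entries in row 0, the $i$th of which interpolates the values $\Phi(F_a)_i$ at the points of the group. This uses $m'\le\alpha l/(1+\eta)$ entries. For each remaining point, store $\Phi(F_a)$ in $n$ consecutive entries of one of the rows $1,\dots,5$.

Altogether we use at most $(5+\eta)l/(1+\eta)$ entries. A table with $l'=\lfloor(1-\eta/2)l\rfloor$ has $5l'$ entries, of which at most $5n$ are lost at the ends of rows. Since $5(1-\eta/2)>(5+\eta)/(1+\eta)$, everything fits for large $l$.

Say that the entries for $a$ occupy positions $J_a+1,\dots,J_a+n$ of row $\nu_a$. Throughout $\psi_a(I)$, they differ from $\Phi(F_a)$ by at most $\Gamma\sqrt d\,t_1$. For large $l$, this is at most $\theta_l/2$.

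**Step 3: Locate the input and decode.** Color each $a$ by its chart, its table row, and the coordinatewise parity of its grid position. The number of colors is bounded independently of $l$. Since $1+2\eta<2$, the functions $\chi_a^+$ of one color have disjoint supports in $\mathcal M$.

Order the colors, and let $S_c$ be the sum of the $\chi_a$ with color at most $c$. For each color, $N_1$ computes
$$\omega_c=\min\{1,S_c\}-\min\{1,S_{c-1}\},\qquad o_c=\sum_a\big(f(\psi_a(0))+2\big)\chi_a^+-2,$$
$$y_c=\frac{\varphi_s-\sum_ab_a\chi_a^+}{(1+\eta)t},\qquad j_{c,i}=i+\sum_aJ_a\chi_a^+\quad(1\le i\le n),$$
where the sums run over that color. The $\omega_c$ form a partition of unity on $\mathcal M$.

Let $r_c\in\mathbb R^n$ be the result of the lookups at the positions $j_{c,i}$, with $\delta=\theta_l/2$. Let $v_c$ be the truncation of $o_c+t_1^\beta\Psi(r_c,y_c)$ to $[-1,1]$.

If $\omega_c(x)>0$, then $x=\psi_a(y_c)$ for a unique $a$ of color $c$. For this $a$, we have $o_c=f(\psi_a(0))$ and $\|r_c-\Phi(F_a)\|_\infty\le\theta_l$. Therefore
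$$\Big|f(x)-\sum_c\omega_cv_c\Big|\le t_1^\beta e_l\le(1+\eta)^{4\beta}e_l(n\Lambda/l)^{\beta/d}.$$
The network $N_2$ evaluates this sum to accuracy $O(l^{-4/3})$. It uses the identity $4uv=(u+v)^2-(u-v)^2$ and a piecewise linear interpolant of the square with $O(l^{2/3})$ pieces.

**Step 4: Count the tokens.** Both networks have depth bounded by an absolute constant. Through Lemma 4 this fixes $L_0$, and any further blocks can be made identities.

Since $\mu(\mathcal M)\le(5+D)\Lambda$, there are at most $(5+D)l/n$ patches for large $l$. Each contributes $O(d)$ to the size, because the sum in $j_{c,i}$ is computed once for all $i$. The total size is thus $O(d(5+D)l/n)+o(l)$, with an absolute constant in the first term. Choose $n_0$ so that $s'\le\eta l/(4d+4)$ for large $l$.

The first inequality in (6) follows. If $\alpha>0$, the second follows from $m\sim\alpha l$ and $(1+\eta)^{-1}+\eta/8<1$. If $\alpha=0$, then $m'=0$, and it follows from $\lceil m/(2d+2)\rceil\le m-2d-1$.

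Lemma 4 therefore applies. Only the table and the weights $f(\psi_a(0))+2\in[1,3]$ depend on $f$. They do so continuously if $\Phi$ is continuous. □

**Proof of Theorem 1.** *Lower bound.* Let $A$ be an affine subspace with $\mu(\mathcal M\cap A)>0$, and fix $x_0\in A$. Absorb $\langle u_{[i]},x_0\rangle e_1$ into $P_i$, and restrict the rows of $U$ to $A-x_0$. This shows that $T_\vartheta|_A$ is determined by
$$W_A=5l+m\dim A+165L\tag{9}$$
linear functions of $\vartheta$. Two targets for which these agree receive the same approximant on $A$. Hence $\mathcal E^c\ge\delta_{W_A}(\mathcal H;\mathcal M\cap A)$. Apply Lemma 2, use $W_A/l\to5+\alpha\dim A$, and take the supremum over $A$.

*Upper bound.* Fix $0<\eta<1/2$. By Lemma 1, there are $n\ge n_0$ and $e>e'>\delta_n$ with $n^{\beta/d}e<\gamma+\eta$. Choose a continuous encoder $\Phi$ whose fibers have diameter less than $2e'$. Since $\mathcal K_0$ is compact, we may rescale so that $\Phi(\mathcal K_0)\subset[-1,1]^n$. Compactness also gives $\theta>0$ such that, on $\mathcal K_0$,
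$$\|\Phi(F)-\Phi(G)\|_\infty\le3\theta\quad\Longrightarrow\quad\|F-G\|_I\le2e'.$$

Working in the maximum norm, take a finite continuous partition of unity $(\zeta_k)$ on the closed $\theta$-neighborhood of $\Phi(\mathcal K_0)$, with nonempty supports of diameter at most $\theta$. Consider the functions $F$ for which $\Phi(F)$ is within $\theta$ of the support of $\zeta_k$. They form a set of diameter at most $2e'$. The average $G_k$ of their pointwise supremum and infimum is continuous, and is within $e'$ of each of them.

It follows that $\sum_k\zeta_k(z)G_k(y)$ is within $e'$ of $F(y)$ whenever $\|z-\Phi(F)\|_\infty\le\theta$. Approximate this continuous function to accuracy $e-e'$ by a network $\Psi$ with one hidden layer. We obtain a continuous code of error $e$ that does not depend on $l$. Proposition 1 gives
$$\limsup l^{\beta/d}\mathcal E^c\le(1+\eta)^{4\beta}(\gamma+\eta)\Lambda^{\beta/d}.$$
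Let $\eta\to0$. □

### 3.2. Proof of Theorem 2

**Upper bound.** Take $\eta=1/4$ and $n=n_0$. We construct a discontinuous code by the usual method of storing quantized increments [17]. Put $b=\lfloor(\log l)/(4d)\rfloor$, and let $k$ be the largest integer with $2k^d\le nb$.

List the $k^d$ subcubes of $I$ so that consecutive ones share a face and the first contains 0. Let $y_i$ be their lower corners, and put $q_i=\lfloor k^\beta F(y_i)\rfloor$. Then $q_1=0$ and
$$q_i-q_{i-1}=\sigma_i^+-\sigma_i^-,\qquad\sigma_i^\pm\in\{0,1\}.$$
Define $\Phi(F)$ by packing these bits into $n$ numbers in $2^{-b}\{0,\dots,2^b-1\}$. Each bit is recovered exactly, with tolerance $\theta_l=2^{-b}/4$, by a piecewise linear function of one coordinate with $O(2^b)$ pieces.

Let $\chi_i(y)=\varrho(1-k\operatorname{dist}_{\ell^1}(y,C_i))$, where $C_i$ is the $i$th subcube, and put $g_i=\varrho(1-\sum_{j<i}\chi_j)$. The differences $g_i-g_{i+1}$ form a partition of unity on $I$, and they vanish where $\chi_i$ does. Since $\varrho(\sigma+g-1)=\sigma g$ for a bit $\sigma$ and $g\in[0,1]$, a network computes
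$$\Psi=k^{-\beta}\sum_{i\ge2}(\sigma_i^+-\sigma_i^-)g_i=k^{-\beta}\sum_iq_i(g_i-g_{i+1}).$$

If $\chi_i(y)>0$, then $\|y-y_i\|\le2\sqrt d/k$. The error is therefore at most $e_l=3d^{\beta/2}k^{-\beta}$. The depth is at most 10, the size is $O(2^b\log l+\log^2l)=o(l)$, and $l^{1/d}\theta_l\to\infty$. Since $n/k^d\sim8d/\log l$ and $(8d)^{1/d}\le8$, Proposition 1 gives the upper bound.

**Lower bound.** We follow the layerwise counting argument of [18]. We use Warren's bound in the following form [21]: $R\ge W$ polynomials of degree at most $q\ge1$ in $W$ variables have at most $(8\mathrm e\,qR/W)^W$ sign vectors in $\{-1,0,1\}^R$.

Fix $A$ such that $Y=\mathcal M\cap A$ has positive measure. Let $W=W_A$ be as in (9), and set $N=\lceil21LW\log l\rceil$. Consider any $N$ inputs in $Y$.

There are $3L+1$ successive stages of signs: three in each block, and one at the output. Once the earlier signs are fixed, each stage involves at most $5Nl^2$ polynomials in the $W$ effective parameters. A block raises a degree $q$ to at most $3q+6$, so all degrees are at most $9^L$. For large $l$, the number of output sign vectors is thus at most
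$$(40\mathrm e\,9^LNl^2)^{(3L+1)W}\le l^{20LW}<2^N.$$

For small $u$, every ball of radius $u$ centered on $\mathcal M$ has $\mu$-measure at most $2V_du^d$, where $V_d$ is the volume of the unit ball in $\mathbb R^d$. Hence $Y$ contains $N$ points at mutual distances at least
$$u=\big(\mu(Y)/(2V_dN)\big)^{1/d}.$$
Every assignment of the values $\pm u^\beta/2$ to these points extends to a member of $\mathcal H$. Some assignment has a sign vector that no network realizes, so $\mathcal E\ge u^\beta/2$. Use $V_d^{1/d}\le\sqrt{2\pi\mathrm e/d}$ and take the supremum over $A$. □

## 4. The Circle in High Dimension

The numerical experiment in [1] uses the padded circle
$$\mathcal M_D=\{(0.5+0.35\cos t,\ 0.5+0.35\sin t,\ 0,\dots,0):0\le t<2\pi\},$$
and finds an error that is nearly constant for $2\le D\le512$. For this family, the realizable functions are the same for every $D$, because the last $D-2$ columns of $U$ multiply zeros. The supremum in (1) is attained by the plane of the circle. For $0<\beta<1$, Theorem 1 gives
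$$\mathcal E^c\sim\frac12\left(\frac{0.7\pi}{(5+2\alpha)\,l}\right)^\beta.$$

Now let $D$ be even, and replace the zero coordinates by
$$\epsilon(1+\cos kt),\quad\epsilon(1+\sin kt),\qquad k=2,\dots,D/2.$$
Rescale the curve so that its length is again $0.7\pi$. It is then intrinsically isometric to $\mathcal M_D$, and it converges smoothly to $\mathcal M_D$ as $\epsilon\to0$. A nonzero trigonometric polynomial has finitely many zeros, so every hyperplane section is finite. For every $\epsilon>0$, we obtain
$$\mathcal E^c\sim\frac12\left(\frac{0.7\pi}{(5+\alpha D)\,l}\right)^\beta.$$

When $m=l$ and $D=512$, the padded circle asymptotically needs $517/7\approx74$ times as many tokens as its perturbation to reach the same accuracy. When $m=o(l)$, the two curves have the same leading constant.

## 5. Conclusions

For $0<\beta<1$, we determined the asymptotically optimal error of single-head ReLU-transformers under continuous parameter selection on every compact manifold. The embedding enters through one number, $\Lambda_\alpha(\mathcal M)$. With a compressing input layer, this number is the volume divided by the token dimension. With a proportional number of trainable rows, additional affine dimensions reduce the error.

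The results are asymptotic, and the speed of convergence depends on the manifold. They also allow unrestricted weights and exact arithmetic, so the gain in Section 4 need not survive noise off the manifold. We have not removed the factor 2 at $\beta=1$, evaluated $\gamma$ for $d\ge2$, or determined the sharp dependence on $L$ in Theorem 2.

## References

1. Shi, J.; Labate, D. Dimension-independent approximations on low-dimensional manifolds using transformers. Manuscript.
2. Shaham, U.; Cloninger, A.; Coifman, R.R. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* **2018**, *44*, 537–557.
3. Labate, D.; Shi, J. Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks. *Neural Networks* **2024**, *174*, 106223.
4. Havrilla, A.; Liao, W. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS* **2024**.
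5. Shen, Z.; Havrilla, A.; Lai, R.; Cloninger, A.; Liao, W. Transformers for learning on noisy and task-level manifolds: Approximation and generalization insights. arXiv:2505.03205.
6. Shi, Z.; Liao, W. Learning theory of transformers: Local-to-global approximation via softmax partition of unity. arXiv:2605.08811.
7. DeVore, R.A.; Howard, R.; Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* **1989**, *63*, 469–478.
8. de Feo, F. Approximation theory for transformers. arXiv:2612.28866.
9. Tan, H.Y.; Mukherjee, S.; Tang, J.; Schönlieb, C.-B. Blessing of dimensionality for approximating Sobolev classes on manifolds. arXiv:2408.06996.
10. Baum, E.B. On the capabilities of multilayer perceptrons. *J. Complexity* **1988**, *4*, 193–215.
11. Bubeck, S.; Eldan, R.; Lee, Y.T.; Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
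12. Edmonds, J. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards* **1965**, *69B*, 67–72.
13. Hong, Y.; Ko, S.; Song, C. Transformers subsume MLPs: Direct transfer of approximation rates. arXiv:2612.42868.
14. Liu, J.; Andoni, A.; Hsu, D. Fixed universal transformers. arXiv:2605.31423.
15. Giannou, A.; Rajput, S.; Sohn, J.; Lee, K.; Lee, J.D.; Papailiopoulos, D. Looped transformers as programmable computers. *ICML* **2023**.
16. Lupanov, O.B. On an approach to the synthesis of control systems: The principle of local coding (in Russian). *Problemy Kibernetiki* **1965**, *14*, 31–110.
17. Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT* **2018**.
18. Bartlett, P.L.; Harvey, N.; Liaw, C.; Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **2019**, *20*(63), 1–17.
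19. Shen, Z.; Yang, H.; Zhang, S. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* **2022**, *157*, 101–135.
20. Leshno, M.; Lin, V.Y.; Pinkus, A.; Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **1993**, *6*, 861–867.
21. Goldberg, P.W.; Jerrum, M.R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **1995**, *18*, 131–148.
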